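# Memory–Batch Trade-offs for Every Lipschitz Instance, Every Metric Space, and Matérn Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of stochastic Lipschitz bandits with $W$ bits of memory and $B$ batches is known in the worst case over the cube. We determine it in three broader settings, up to logarithmic factors in the regret and in the budget $\Lambda=1+(B-1)W$.

For every Lipschitz or Hölder function on $[0,1]^d$, the local minimax regret is governed by the $\Lambda$-center radii of its near-optimal sets, and one policy attains it for all functions at once. For Lipschitz functions of zooming dimension $z$, the rate is
$$T^{\frac{z+1}{z+2}}\vee T^{\frac{d+2}{d+3}}\Lambda^{-\frac{d+1-z}{z(d+3)}},$$
which answers a question of Lyu and Huang. On every compact metric space, minimax regret is governed by the $\Lambda$-median costs of its nets. For a Matérn kernel with information gain of order $T^\gamma$, near-optimal regret takes a budget of order $T^{\gamma(1-\gamma)}$, which never exceeds $T^{1/4}$.

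The lower bounds hold for all budgets and allow adaptive batch boundaries. The upper bounds come from one construction with fixed boundaries, and require $W\gtrsim\log T$ and $B\gtrsim\log^6T$.

## 1 Introduction

A learner with bounded memory must forget most of what it sees (Cover, 1968; Liau et al., 2018). A batched learner must choose many actions before seeing any of their rewards (Perchet et al., 2016).

For Lipschitz bandits on $[0,1]^d$, either restriction alone is nearly free (Feng et al., 2022; Zhu and Huang, 2025). Lyu and Huang (2026) showed that the combination is costly. Put $\Lambda=1+(B-1)W$. Once $B$ and $W$ are at least logarithmic, their minimax rate is
$$
\widetilde\Theta\Big(T^{\frac{d+1}{d+2}}\vee T^{\frac{d+2}{d+3}}\Lambda^{-\frac1{d(d+3)}}\Big).\tag{1}
$$

This rate describes the hardest function of one class on one space. There, the same exponent $d$ counts near-optimal cells, possible locations of a maximum, and bits needed to describe the function. So (1) does not reveal which of these the budget pays for. Lyu and Huang leave open what happens when there are fewer near-optimal regions. We ask:

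*Which property of a bandit problem determines the memory and batches it needs?*

**Theorem 1.1 (Informal main theorem; see Section 3.2).** Let $W\gtrsim\log T$ and $B\gtrsim\log^6T$. Up to logarithmic factors in the regret and in $\Lambda$, the optimal regret is $\sup_r\min\{Tr,\mathrm{cost}(r)\}$, with the following costs.

| Problem | $\mathrm{cost}(r)$ |
|---|---|
| A Lipschitz function $f$ on $[0,1]^d$, in the local minimax sense | $Z_f(r)/r+\Lambda\,\mathrm{rad}_f(r,\Lambda)^{d+1}r^{-d-2}$ |
| Matérn class of order $\nu$ on $[0,1]^d$ | $\big(r+\Lambda^{-\nu/d-1/2}\big)r^{-d/\nu-2}$ |
| Lipschitz class on any compact metric space | $\mathrm{Med}_\Lambda(r)/r^2$ |

Here $Z_f(r)$ is the $r$-covering number of the $r$-optimal set, and $\mathrm{rad}_f(r,k)$ is the $k$-center radius of that set. The quantity $\mathrm{Med}_k(r)$ is the $k$-median cost of an $r$-net, with $r$ added to every distance.

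**Contributions.**

(i) **An instance-optimal trade-off.** The first row, and its Hölder version, is attained without knowledge of $f$. Zooming dimension $z$ lowers the budget for near-optimal regret from $T^{d/(d+2)}$ to $T^{z/(z+2)}$. Below that budget the ambient dimension still matters, so replacing $d$ by $z$ in (1) gives the wrong rate.

(ii) **Kernel and Besov classes.** The budget for near-optimal regret is the metric entropy of the class at the target accuracy. Matérn and Hölder classes of order $\nu$ have the same unconstrained regret. Yet they need budgets $T^{\gamma(1-\gamma)}$ and $T^\gamma$ respectively, where $\gamma=d/(2\nu+d)$.

(iii) **Every metric space.** The third row holds with absolute constants. It contains (1) and the finite-arm threshold of Huang et al. (2026). It also shows that covering numbers do not determine the trade-off.

### 1.1 Technique overview

**Lower bound: peaks at hidden locations.** Take $m$ regions. Each is either suboptimal or contains a peak at a random location. Any peak could be slightly higher than the others, so a good policy samples most peaks heavily.

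If $m\gg\Lambda$, the actions are nearly independent of what a typical region contains. The policy must then sample much of that region heavily, even when it is suboptimal. Each region needs only one near-optimal point. This lets us fit the hard family within the near-optimal covering numbers of a given function.

**Upper bound: one price for all cells.** The policy traverses a tree of cells and offers each cell the same regret allowance $\lambda$. It scans the cell as accurately as $\lambda$ permits. It subdivides the cell only if the scan fails to settle it and no low-dimensional function fits it.

A traversal is abandoned after $k$ subdivisions, where $k$ is $\Lambda$ up to logarithmic factors, and $\lambda$ is then doubled. The resulting bound depends on the $k$-th most expensive cell of the actual instance (Theorem 5.1). All three upper bounds follow by counting cells.

## 2 Related work

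**Lipschitz, smooth and kernel bandits.** Zooming and per-space optimality are developed by Kleinberg et al. (2019) and Bubeck et al. (2011). Potfer and Perchet (2026) study instance-dependent Lipschitz bandits, and Feng et al. (2022) obtain zooming bounds with few batches and unrestricted memory.

Unconstrained Hölder, Matérn and Besov rates are treated by Liu et al. (2021), Scarlett et al. (2017) and Singh (2021). Singh shows that a Besov class is as hard as the Hölder class into which it embeds. We show that this equivalence fails under joint constraints. Batched kernel bandits are studied by Li and Scarlett (2022) and Ma et al. (2026). The sketches of Calandriello et al. (2019) scale with the effective dimension, which for Matérn kernels is of order $T^\gamma$ up to logarithms (Vakili et al., 2021).

**Joint memory and adaptivity constraints.** The closest works are Huang et al. (2026) and Lyu and Huang (2026). We use the model, the boundary-state information bound and the truncated change of measure of the former. We use the two-scale viewpoint of the latter, whose hard instances have optimal plateaus of constant total volume and whose policies use partitions of uniform size.

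**Borrowed tools.** Repeated traversals with a retained reference follow Liau et al. (2018) and Zhu and Huang (2025). Subdividing according to polynomial approximation error is due to Birman and Solomjak (1967). We also use approximate barycentric spanners (Awerbuch and Kleinberg, 2008), ball growing (Awerbuch, 1985), and deepest-first scheduling (see Blumofe and Leiserson, 1998).

## 3 Model and minimax regret

### 3.1 Batched policies with limited memory

Let $T\ge2$, $1\le B\le T$ and $W\ge0$ be integers, and write $\ell=\log(eT)$.

**Bandits.** The action space $\mathcal X$ is a compact metric space, and the mean $f:\mathcal X\to[0,1]$ is continuous. Pulling $x$ returns a fresh reward in $[0,1]$ with mean $f(x)$. Put
$$f^\star=\max f,\qquad \Delta_f=f^\star-f,\qquad X_f(r)=\{x:\Delta_f(x)\le r\}.$$
Regret means $\mathbb E\sum_{t\le T}\Delta_f(A_t)$, where $A_t$ is the action in round $t$.

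**Policies.** We use the policy class of Lyu and Huang (2026). A policy has an independent public seed and a state in $\{0,1\}^W$. At the start of each of at most $B$ batches, it fixes the end of the batch and all its actions. These are measurable functions of the seed, the round and batch indices, and the current state.

After each pull, the state is updated from the seed, the indices, the old state, the action and the reward. Computation is unrestricted. Boundaries are *fixed* if they do not depend on rewards.

**Minimax regret.** Let $\mathfrak R_T(\mathcal F)$ be the infimum over these policies of the largest regret over means in $\mathcal F$ and their reward laws. All lower bounds below hold for every $B$ and $W$. The upper bounds in this section use fixed boundaries and assume
$$W\ge C\ell,\qquad B\ge C\ell^6.\tag{2}$$
Constants $c,C>0$ depend only on the parameters defining the class, never on $f,T,B,W$. A tilde hides powers of $\ell$.

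### 3.2 Minimax regret bounds

**Hölder instances.** Let $\mathcal X=[0,1]^d$ with the sup norm. Fix $\nu,L>0$ and put $D=d/\nu$. The class $\mathcal H^\nu$ consists of the means whose partial derivatives of order $\lceil\nu\rceil-1$ are Hölder with exponent $\nu-\lceil\nu\rceil+1$ and constant $L$. The Lipschitz class is the case $\nu=L=1$.

Let $N(S,h)$ be the least number of closed sup-norm balls of radius $h$ that cover $S$. Define
$$Z_f(r)=N(X_f(r),r^{1/\nu}),\qquad \mathrm{rad}_f(r,k)=\inf\{h>0:N(X_f(r),h)\le k\},$$
$$\Psi_f(k)=\sup_{0<r\le1}\min\Big\{Tr,\ \frac{Z_f(r)}r+\frac{k\,\mathrm{rad}_f(r,k)^{d+\nu}}{r^{D+2}}\Big\}.$$

A policy tailored to one function has zero regret on it. We therefore compare $f$ with the functions whose near-optimal sets are no larger. Fix a sufficiently large constant $C_0$. Write $g\preceq f$ if $g\in\mathcal H^\nu$ and
$$N(X_g(u),t)\le C_0\,N(X_f(u),t)\quad\text{whenever }0<u\le t^\nu\le1.$$

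**Theorem 3.1 (Every Hölder instance).** For every $f\in\mathcal H^\nu$,
$$c\,\Psi_f(\lceil C\Lambda\rceil)\ \le\ \mathfrak R_T(\{g:g\preceq f\})\ \le\ C\ell^6\,\Psi_f(\lceil c\Lambda/\ell^7\rceil).$$
A single policy, independent of $f$, attains the upper bound.

The logarithms appear inside $\Psi_f$ because the trade-off can jump. Suppose $\nu=1$ and $f$ consists of $m$ equal cones on a regular grid. Then $\Psi_f(k)\lesssim\sqrt{mT}$ for $k\ge Cm$, whereas $\Psi_f(m/2)\gtrsim T^{\frac{d+2}{d+3}}m^{-\frac1{d(d+3)}}$.

**Corollary 3.2 (Zooming dimension).** Fix $0<z\le D$ and a sufficiently large constant $C_2$. Let $\mathcal H^\nu_z$ consist of the $f\in\mathcal H^\nu$ with $Z_f(r)\le C_2r^{-z}$ on $(0,1]$. Then
$$\mathfrak R_T(\mathcal H^\nu_z)=\widetilde\Theta\Big(T^{\frac{z+1}{z+2}}\vee T^{\frac{D+2}{D+3}}\Lambda^{-\frac{D+1-z}{z(D+3)}}\Big).$$
The policy knows neither $z$ nor $C_2$. The two terms meet at $\Lambda=T^{z/(z+2)}$.

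**Besov and Matérn classes.** Fix $1\le p<\infty$, $1\le q\le\infty$ and $\sigma>d/p$. Put $\nu=\sigma-d/p$ and $D=d/\nu$. Let $\mathcal B$ consist of the means $f$ on $[0,1]^d$ for which $f-\frac12$ extends to $\mathbb R^d$ with $B^\sigma_{p,q}$ norm at most $L$.

**Theorem 3.3 (Besov classes).**
$$\mathfrak R_T(\mathcal B)=\widetilde\Theta\Big(T^{\frac{D+1}{D+2}}\vee T^{\frac{D+2}{D+3}}\Lambda^{-\frac{\sigma}{d(D+3)}}\Big).$$

The terms meet at $\Lambda=r^{-d/\sigma}$, where $r=T^{-1/(D+2)}$. This is the order of the sup-norm metric entropy of $\mathcal B$ at accuracy $r$.

The reproducing kernel Hilbert space of the Matérn kernel of order $\nu$ is $B^{\nu+d/2}_{2,2}$, with equivalent norms (Kanagawa et al., 2018, Example 2.6). Its threshold is therefore
$$\Lambda=T^{2\nu d/(2\nu+d)^2}=T^{\gamma(1-\gamma)}\le T^{1/4}.$$

**Metric spaces.** Let $(\mathcal X,\rho)$ have diameter one, and let $\mathrm{Lip}(\mathcal X)$ be its class of one-Lipschitz means. For each dyadic $r\le1/2$, fix a maximal set $\mathcal N_r$ with pairwise distances at least $r$. Define
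$$\mathrm{Med}_k(r)=\min_{\substack{\mathcal C\subseteq\mathcal N_r\\1\le|\mathcal C|\le k}}\ \sum_{x\in\mathcal N_r}\big(r+\rho(x,\mathcal C)\big),\qquad \Psi_{\mathcal X}(k)=\max_r\min\Big\{Tr,\frac{\mathrm{Med}_k(r)}{r^2}\Big\}.$$

**Theorem 3.4 (Every metric space).** With absolute constants, including those in (2),
$$c\ell^{-2}\,\Psi_{\mathcal X}(\lceil C\Lambda\ell^2\rceil)\ \le\ \mathfrak R_T(\mathrm{Lip}(\mathcal X))\ \le\ C\ell^6\,\Psi_{\mathcal X}(\lceil c\Lambda/\ell^7\rceil).$$

Three examples illustrate the formula.

- On the cube, $\Psi_{\mathcal X}(\Lambda)$ has the order in (1).
- For $2\le K\le T$ unrelated arms, $\Psi_{\mathcal X}(k)\asymp\sqrt{KT}\vee(K-k)_+^{1/3}T^{2/3}$.
- For $d\ge2$, take $2^{dj}$ points labeled $2^{-j}$ for each $j\ge0$, and one point labeled $0$. Let the distance between distinct points be the larger label. Then $|\mathcal N_r|\asymp r^{-d}$, as on the cube. But $\mathrm{Med}_1(r)\asymp r^{1-d}$, so a polylogarithmic budget already gives near-optimal regret.

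## 4 Lower bounds

In this section rewards are Bernoulli and all means lie in $[1/4,3/4]$. Write $T_G$ for the number of pulls in a set $G$.

### 4.1 Local alternatives

Call $f'$ a *$\delta$-alternative to $f$ on $G$* if $|f'-f|\le2\delta$ everywhere, while $f'=f$ and $\Delta_{f'}\ge\delta$ outside $G$. The next two lemmas are standard and ignore the resource limits.

**Lemma 4.1 (Testing an alternative).** Let $n=\min\{T/2,1/(800\delta^2)\}$. If a policy has regret at most $T\delta/16$ on such an $f'$, then $\mathbb P_f(T_G>n)\ge3/4$.

*Proof.* On $\{T_G\le n\}$, the gaps under $f'$ sum to at least $T\delta/2$. So this event has $\mathbb P_{f'}$-probability at most $1/8$.

The event is determined by the history stopped just before the $(\lfloor n\rfloor+1)$-th reward from $G$ is revealed, or at $T$. Each earlier reward from $G$ contributes at most $\frac{16}3(2\delta)^2$ to the relative entropy, and other rewards contribute nothing. By Pinsker's inequality, the two stopped laws are within $\sqrt{32n\delta^2/3}<1/8$ in total variation. ∎

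**Lemma 4.2 (Statistical lower bound).** Suppose $\delta\le1/40$ and $\mathcal F$ contains $\delta$-alternatives to a common $f$ on $K\ge2$ disjoint sets. Then $\mathfrak R_T(\mathcal F)\ge c\min\{T\delta,K/\delta\}$.

*Proof.* Consider only the first $T'=\min\{T,\lfloor K/(1600\delta^2)\rfloor\}$ rounds. Suppose the regret in these rounds is at most $T'\delta/16$ on every alternative, and apply Lemma 4.1 with horizon $T'$.

If $n=T'/2$, two disjoint events have probability at least $3/4$. Otherwise $T'\ge\frac34Kn>K/(1600\delta^2)$. Both are impossible. ∎

### 4.2 A lower bound from hidden peaks

**Lemma 4.3 (Hidden peaks).** Let $P_1,\dots,P_m\subseteq\mathcal X$ be disjoint, with $m\ge256\Lambda$. Let $K\ge1$ and $s\ge\delta>0$. Let $\xi=(V_j,U_j)_{j\le m}$ be mutually independent variables, where each $V_j$ is a fair bit. Suppose $U_j$ determines a set $G_j\subseteq P_j$ with $\mathbb P(x\in G_j)\le1/K$ for every $x$. Suppose the means $f_\xi\in\mathcal F$ satisfy:

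1. If $V_j=0$, then $f_\xi$ does not depend on $U_j$, and $\Delta_{f_\xi}\ge s$ on $P_j$.
2. If $V_j=1$, then $\mathcal F$ contains a $\delta$-alternative to $f_\xi$ on $G_j$.

Then $\mathfrak R_T(\mathcal F)\ge c\min\{T\delta,\ msK/\delta^2\}$.

*Proof.* Take a policy whose regret on $\mathcal F$ is at most $T\delta/16$, and run it on the random mean $f_\xi$. With $n$ as in Lemma 4.1, let $E_j=\{T_{G_j}>n\}$. That lemma gives $\mathbb P(E_j,V_j=1)\ge3/8$.

By induction over batches, the action sequence $\mathbf A$ is a function of the seed and the at most $B-1$ interior boundary states. Since the pairs $(V_j,U_j)$ are independent,
$$\sum_jI(V_j,U_j;\mathbf A)\le I(\xi;\mathbf A)\le(B-1)W\ \text{bits}.$$
Let $\tau_j$ be the total variation distance between the joint law of $(V_j,U_j)$ and $\mathbf A$ and the product of these two marginals. The Pinsker and Cauchy–Schwarz inequalities give $\sum_j\tau_j\le\sqrt{m\Lambda}\le m/16$.

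The event $E_j$ depends only on $(U_j,\mathbf A)$. Under the product law it is therefore independent of $V_j$. Consequently,
$$\sum_j\mathbb P(E_j,V_j=0)\ge\sum_j\big(\tfrac38-2\tau_j\big)\ge\frac m4.$$

Given $V_j=0$, the variable $U_j$ is independent of $\mathbf A$. Hence
$$n\,\mathbb P(E_j,V_j=0)\le\mathbb E[T_{G_j};V_j=0]\le K^{-1}\,\mathbb E[T_{P_j};V_j=0].$$
Summing over $j$ shows that the average regret is at least $msKn/4$. If $n=T/2$, this is at least $T\delta/8$. Otherwise it equals $msK/(3200\delta^2)$. ∎

The appendices construct such families in each of the three settings.

## 5 Upper bounds

### 5.1 A regret bound for cell systems

Let $\mathcal V=\{2^{-1},2^{-2},\dots,2^{-\lceil\log_2T\rceil}\}$. A *cell system* consists of three objects.

- A tree of nonempty sets, called cells, with root $\mathcal X$ and depth $O(\ell)$. Each internal cell is partitioned into between $2$ and $b$ children.
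- A $\kappa$-dimensional space $\Pi$ of bounded functions that contains the constants.
- For each $v\in\mathcal V$, a partition $\mathcal Q_v$ of $\mathcal X$ into cells. These partitions are nested and become finer as $v$ decreases.

Constants in this section depend on $b$, $\kappa$ and the constant in the depth bound. Put $\eta=1/(20\kappa)$ and
$$\epsilon_f(S)=\inf_{\pi\in\Pi}\sup_S|f-\pi|,\qquad n_v(S)=\#\{Q\in\mathcal Q_v:Q\cap S\ne\varnothing\},\qquad \bar Z_f(v)=n_v(X_f(6v)).$$
The system *resolves* $f$ if $\epsilon_f(Q)\le\eta v$ for all $v\in\mathcal V$ and $Q\in\mathcal Q_v$.

Given $r\in\mathcal V$ and a cell $P$, let $v=v_r(P)$ be the least element of $\mathcal V$ such that $v\ge r$ and $P$ meets $X_f(4v)$. The *weight* of $P$ is
$$w_r(P)=\epsilon_f(P)\,n_v(P)\,v^{-2}\,\mathbf 1\{\epsilon_f(P)>\eta v\}.$$
It measures the regret of settling $P$ without subdividing it. Let $w_r^{(k)}$ be the $k$-th largest weight, or zero if there are fewer than $k$ cells.

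**Theorem 5.1 (Upper bound for cell systems).** Suppose $W\ge C\ell$, $B\ge C\ell^4$ and $1\le k\le cBW/\ell^6$. There is a policy with fixed boundaries whose regret on every resolved $f$ is at most
$$C\ell^5\max_{r\in\mathcal V}\min\Big\{Tr,\ \frac{\bar Z_f(r)}r+k\,w_r^{(k)}\Big\}.\tag{3}$$

Reducing $k$ to one more than the number of cells, if it is larger, does not change (3). We may therefore assume $\log k=O(\ell)$.

### 5.2 Construction

**Fits and scans.** For each nonempty $S\subseteq\mathcal X$, fix a basis of $\Pi|_S$. Fix equally many points $x_j\in S$ whose evaluation determinant is, in absolute value, at least half of its supremum. By Cramer's rule, the corresponding Lagrange functions $l_j\in\Pi|_S$ satisfy $|l_j|\le2$.

A *fit on $S$ at accuracy $v$* pulls each $x_j$ exactly $\lceil C\ell v^{-2}\rceil$ times. It converts the rewards to bits with the same mean, using fresh uniform variables from the seed. It rounds each average to the nearest multiple $y_j$ of $\eta v$ and returns $\sum_jy_jl_j$.

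Let $\mathcal E$ be the event that $|y_j-f(x_j)|\le\eta v$ for every average computed. There are at most $T$ averages, and each point is chosen before its pulls begin. Hoeffding's inequality therefore gives $\mathbb P(\mathcal E)\ge1-1/T$. Interpolation reproduces $\Pi$, so on $\mathcal E$,
$$\epsilon_f(S)\le\eta v\quad\Longrightarrow\quad\sup_S\Big|\sum_jy_jl_j-f\Big|\le(1+4\kappa)\eta v\le\frac v4.\tag{4}$$

A *scan of $S$ at accuracy $v$* fits each nonempty $S\cap Q$, $Q\in\mathcal Q_v$, in turn. On $\mathcal E$, the resulting piecewise function $\hat f$ is within $v/4$ of $f$ on $S$.

**Phases.** The policy keeps a *record* consisting of an action and a value. Initially the action is arbitrary and the value is zero. There is one phase for each $r\in\mathcal V$, in decreasing order. Let $(\bar x,\bar y)$ be a copy of the record made at the start of the current phase.

**Tasks.** A task is a tuple $(P,u,S,\pi)$. Here $P$ is a cell, $u\in[2r,1]$ is dyadic, $S\subseteq P$ is nonempty, and $\pi\in\Pi|_S$. The root task is $(\mathcal X,1,\mathcal X,0)$.

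Given a price $\lambda$, let $v$ be the least dyadic number in $[r,u/2]$ with
$$u\,n_v(S)\,v^{-2}\le\lambda.\tag{5}$$
If there is none, let $v=u/2$. The task fits $S$ at accuracy $u/2$, obtaining $\pi'$. It then scans $S$ at accuracy $v$, obtaining $\hat f$, and applies the first applicable rule below.

1. **Finish**, if $v=r$. In each scanned piece, choose by a fixed rule a point $x$ where $\hat f$ is within $r/4$ of its supremum on the piece. Give $x$ the value $\hat f(x)-r/4$, rounded down to a multiple of $r/4$. Replace the record whenever this value is larger. Create no children.
2. **Discard**, if $\sup_S\hat f<\bar y-v/4$. Create no children.
3. **Refine**, if $\sup_S|\hat f-\pi'|\le u/4$. Let $S'=\{x\in S:\pi'(x)\ge\bar y-u/2\}$. Create $(P,u/2,S',\pi')$ if $S'$ is nonempty.
4. **Split.** Create $(P',u,S\cap P',\pi)$ for each child $P'$ of $P$ that meets $S$.

As a safeguard, Refine creates no child if some value $y_j$ defining $\pi'$ has $|y_j-\pi(x_j)|>2u$.

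The *charge* of a task is $u$ times its number of pulls. Its actions and its charge are known before it starts.

**Traversals.** A traversal starts with the root task pending and proceeds in *waves*. Put $\beta=\max\{1,\lfloor cW/\ell^2\rfloor\}$. Each wave executes the $\beta$ pending tasks that are deepest in the task tree, or all pending tasks if there are fewer. Ties are broken in a fixed order.

After a wave, the traversal is *abandoned* if it has made at least $k$ splits. Otherwise it is *complete* if nothing is pending. A phase runs traversals at prices $\lambda=1/k,2/k,4/k,\dots$ until one is complete.

**Stopping.** If the next wave would raise the total charge of phase $r$ above $Tr$, the policy plays $\bar x$ until time $T$. If every phase completes, it plays the recorded action until time $T$. The whole procedure is cut off at the horizon.

### 5.3 Regret of the tasks

**Lemma 5.2 (Invariants).** On $\mathcal E$, phase $r$ starts with $f^\star-2r\le\bar y\le f(\bar x)$. If it completes, the record has gap at most $r$. Every task created in the phase satisfies:

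(a) $|f-\pi|\le u$ and $\Delta_f\le3u$ on $S$;

(b) $S$ contains every maximizer of $f$ that lies in $P$;

(c) $P$ is a union of cells of $\mathcal Q_{u/2}$.

Moreover, a task that splits at price $\lambda$ has $w_r(P)>\eta\lambda/2$.

*Proof.* The starting condition holds in the first phase, and (a)–(c) hold for the root task. We proceed by induction. By (a), the safeguard never applies.

Suppose a task refines. Then $|f-\pi'|\le u/4+v/4\le u/2$ on $S$, so $S'$ keeps every maximizer in $S$. Since $v>r$, we have $2r\le v\le u/2$. On $S'$ it follows that $f\ge\bar y-u\ge f^\star-3u/2$. Thus the child satisfies (a)–(c).

Suppose a task splits. If $\epsilon_f(P)\le\eta u/2$, then (4) places both $\pi'$ and $\hat f$ within $u/8$ of $f$, and Refine would have applied. Hence
$$\epsilon_f(P)>\eta u/2.$$
In particular $P\notin\mathcal Q_{u/2}$. By (c), $P$ has children, and each is a union of cells of $\mathcal Q_{u/2}$. The new tasks therefore satisfy (a)–(c).

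The splitting task was not discarded, so $\sup_Sf\ge\bar y-v/2\ge f^\star-3v/2$. This gives $v_r(P)\le v/2$. Also $v/2\ge r$ violates (5), by the choice of $v$. Therefore
$$w_r(P)\ge\epsilon_f(P)\,n_{v/2}(S)\,(v/2)^{-2}>\eta\lambda/2.$$

Finally, a task whose set contains a maximizer is never discarded. In a complete traversal, some such task therefore finishes. It offers a value of at least $f^\star-r$, after four losses of at most $r/4$. Every offered value is at most the mean of its action. This proves the claim about the record and the starting condition for the next phase. ∎

On every sample path, the task tree has depth $O(\ell)$. A traversal schedules only tasks created by fewer than $k$ splits, so it schedules $O(k\ell)$ tasks. Once $\lambda\ge n_r(\mathcal X)r^{-2}$, the root task finishes. Each phase thus has $O(\ell)$ traversals.

**Lemma 5.3 (Charge of a phase).** On $\mathcal E$, the tasks scheduled in phase $r$, including any wave cancelled by the stopping rule, have total charge at most
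$$\Phi(r)=C\ell^3\sum_{v\in\mathcal V,\ v\ge r}\frac{\bar Z_f(v)}v+C\ell^2k\,w_r^{(k)}.$$

*Proof.* A task makes at most $C\ell\,n_v(S)v^{-2}$ pulls. Either (5) holds or $v=u/2$, so its charge is at most
$$C\ell\big(\lambda+n_{u/2}(S)/u\big).$$

Consider the first term. Within a traversal, the tasks with a given cell form a chain, and only the last can split. By Lemma 5.2, a traversal with $\lambda\ge2w_r^{(k)}/\eta$ makes fewer than $k$ splits and is not abandoned. The prices used therefore sum to at most $C(1/k+w_r^{(k)})$. The first term totals at most $C\ell^2(1+kw_r^{(k)})$.

For the second term, fix a traversal, a value of $u$, and a depth in the cell tree. The corresponding tasks have disjoint cells. By (a) and (c), their values of $n_{u/2}(S)$ sum to at most $\bar Z_f(u/2)$. Now sum over $u$, the $O(\ell)$ depths and the $O(\ell)$ traversals. ∎

### 5.4 Memory and fixed boundaries

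**Lemma 5.4 (Implementation).** The construction can be run with $W$ bits and at most $B$ fixed batches. On $\mathcal E$, the extra pulls cost at most twice the total charge.

*Proof.* **Describing a task.** Given $r$ and $\bar y$, a task is determined by its path in the task tree. A split step is a child index. A refine step lists at most $\kappa$ multiples of $\eta u/2$, each within $2u$ of the known number $\pi(x_j)$. Every step therefore takes $O(1)$ bits, and a task takes $O(\ell)$ bits.

A recorded action is determined by $r$, $\bar y$, a task, a cell and at most $\kappa$ rounded averages. This also takes $O(\ell)$ bits.

**Executing a wave.** The tasks of a wave run one after another. The tests in Discard and Refine are conjunctions over scanned pieces. So it suffices to keep $\pi'$, the current piece and two flags. These, the record and all counters take $O(\ell)$ bits.

**Pending tasks.** A wave that executes a task of depth $j$ also executes all deeper pending tasks. Hence at most $b\beta$ tasks are ever pending at one depth. Storing them takes $O(\beta\ell^2)$ bits, which is at most $W/2$ when $\beta\ge2$.

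When $\beta=1$, the traversal is depth-first. The current path determines all pending tasks, and $O(\ell)$ bits suffice.

**Counting waves.** A wave with fewer than $\beta$ tasks increases the least pending depth. A traversal therefore has $O(k\ell/\beta+\ell)$ waves. There are $O(\ell^2)$ traversals, so on every sample path the number of waves is at most
$$J=\lceil C(k\ell^5/W+\ell^3)\rceil.$$

**The grid.** Use $2J$ batches of length $1$, then $2J$ of length $2$, then $2J$ of length $4$, and so on until time $T$. This makes $O(J\ell)\le B$ batches. Each wave starts at a boundary and runs through consecutive batches. The rest of its last batch is padded with the action $\bar x$ of its phase. The stored wave and a position counter determine the actions of each batch at its start.

At most $J$ batches are padded, and none of length one. So batches of length $2^j$ contain at most $J2^j$ padding pulls. If they contain any, the batches of length $2^{j-1}$ contained at least $J2^{j-1}$ task pulls. A padding pull in phase $r$ has gap at most $2r$, and every earlier task pull was charged at least $2r$. Summing over $j$ proves the claim. ∎

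*Proof of Theorem 5.1.* Work on $\mathcal E$, whose complement contributes at most one to the regret. By Lemma 5.3 and the stopping rule, the total charge is at most $\sum_r\min\{Tr,\Phi(r)\}$. Tasks cost at most three times their charge, and padding costs at most twice the total charge.

If the policy stops in phase $r$, then $\Phi(r)>Tr$. The remaining rounds cost at most $2Tr=2\min\{Tr,\Phi(r)\}$. If all phases complete, they cost at most one. Finally,
$$\min\{Tr,\Phi(r)\}\le C\ell^3\sum_{v\ge r}\min\{Tv,\bar Z_f(v)/v\}+C\ell^2\min\{Tr,kw_r^{(k)}\}.$$
Summing over the $O(\ell)$ phases gives (3). ∎

## 6 Conclusion

In all three settings, the memory–batch budget pays for a description of where fine comparisons are cheap. Its value is measured by a $k$-center radius for a Hölder instance, an approximation rate for a Besov class, and a $k$-median cost for a metric space.

The upper bounds do not cover budgets below (2). We also leave open the exact rate for a class with both a Besov constraint and a zooming constraint.

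## Appendix A: Hölder instances

We use the covering inequality
$$N(S,h)\le(2t/h)^dN(S,t)\qquad(h\le t).\tag{6}$$
Suppose $0<h=\mathrm{rad}_f(r,k)/2\le r^{1/\nu}$. Then $k<N(X_f(r),h)\le2^dr^Dh^{-d}Z_f(r)$. Hence
$$\mathrm{rad}_f(r,k)\le2r^{1/\nu}\quad\Longrightarrow\quad k\,\mathrm{rad}_f(r,k)^{d+\nu}r^{-D-2}\le CZ_f(r)/r.\tag{7}$$

Let $|\cdot|$ be the Euclidean norm. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one for $|x|\le1/2$ and zero for $|x|\ge1$.

### A.1 Hard instances

**Lemma A.1.** There is a constant $C_1$ with the following property. Let $k\ge1$ be an integer, and let $kh^d\le1$ and $0<r\le h^\nu$. Let $\mathcal G(k,h,r)$ consist of the $g\in\mathcal H^\nu$ such that
$$N(X_g(u),t)\le C_1\big[1+\mathbf 1\{u\ge r\}\,k\min\{1,(h/t)^d\}\big]\qquad(0<u\le t^\nu\le1).\tag{8}$$
If $k\ge C\Lambda$ or $r=h^\nu$, then
$$\mathfrak R_T(\mathcal G(k,h,r))\ge c\min\{Tr,\ kh^{d+\nu}r^{-D-2}\}.$$

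*Proof.* Let $x_\circ$ be the center of $\mathcal X$, and let $a\le1/40$ be a small constant. For $t,R\le1$, define
$$\psi_{t,y}(x)=(t^\nu-|x-y|^\nu)\,\chi\Big(\frac{x-y}t\Big),\qquad e_R(x)=\frac12-a|x-x_\circ|^\nu\Big[1-\chi\Big(\frac{x-x_\circ}{\sqrt d\,R}\Big)\Big].$$
We have $0\le\psi_{t,y}(x)\le(t^\nu-|x-y|^\nu)_+$ and $\psi_{t,y}(y)=t^\nu$. The function $e_R$ equals $1/2$ on the central cube of side $R$, and
$$\tfrac12-e_R(x)\le u\quad\Longrightarrow\quad|x-x_\circ|\le\sqrt d\,R\vee(u/a)^{1/\nu}.\tag{9}$$

The function $|x|^\nu$ has finite Hölder seminorm of order $\nu$, and this seminorm is invariant under $g\mapsto t^\nu g(\cdot/t)$. Thus $\psi_{t,y}$ and $e_R/a$ have uniformly bounded seminorms. Summing functions supported in disjoint balls at most doubles the largest seminorm. For small $a$, all means below therefore belong to $\mathcal H^\nu$ and lie in $[1/4,3/4]$.

Put $\zeta=\min\{(r/a)^{1/\nu},1/4\}$ and $\delta=a\zeta^\nu\asymp r$. Either $\delta=r$, or $\delta$ is a constant and the left side of (8) is bounded for $u\ge\delta$. It is therefore enough to verify (8) with $\delta$ in place of $r$.

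**The case $\zeta<h/4$.** Here $r<h^\nu$, so $k\ge C\Lambda$. Let $n=\lfloor k^{1/d}\rfloor$, $R=nh$ and $m=n^d-1$. Then $m\asymp k$ and $m\ge256\Lambda$.

Divide the central cube of side $R$ into cubes $P_0,\dots,P_m$ of side $h$. Set $V_0=1$ and let $U_0$ be the center of $P_0$. For $j\ge1$, let $U_j$ be uniform on the cube of side $h/2$ concentric with $P_j$. Let $G_j$ be the open Euclidean ball of radius $\zeta$ around $U_j$. Define
$$f_\xi=e_R+a\sum_{j=0}^mV_j\psi_{h/4,U_j}+a\psi_{\zeta,U_0},\qquad f_{\xi,j}=f_\xi+2a\psi_{\zeta,U_j}\quad(V_j=1).$$

With $s=a(h/4)^\nu$, their maxima are $\frac12+s+\delta$ and $\frac12+s+2\delta$. If $V_j=0$, then $f_\xi=\frac12$ on $P_j$. Lemma 4.3 applies with $K=(h/4\zeta)^d$, and $msK/\delta^2\asymp kh^{d+\nu}r^{-D-2}$.

It remains to check (8) for each of these means $g$. The gap $\Delta_g$ is the sum of three nonnegative deficits: those of $e_R$, of the sum of wide bumps, and of the sum of narrow bumps.

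- If $u<\delta$, the third deficit confines $X_g(u)$ to one ball of radius $(u/a)^{1/\nu}\le Ct$.
- If $u<s$, the second confines it to at most $k$ such balls.
- For every $u$, (9) gives $N(X_g(u),t)\le C[1+k(h/t)^d]$.

When $u\ge s$ we have $t\ge ch$, so the last bound is also $O(k)$. Together these prove (8).

**The case $\zeta\ge h/4$.** Now $h\asymp\zeta\asymp r^{1/\nu}$, so the claimed bound has order $\min\{Tr,k/r\}$. Let
$$n=\min\{\lfloor k^{1/d}\rfloor+1,\ \lfloor1/(2\zeta)\rfloor\}\ge2,\qquad R=2n\zeta.$$
Since $kh^d\le1$, we have $n^d\asymp k$. Divide the central cube of side $R$ into $n^d$ equal cubes. Apply Lemma 4.2 to the means $e_R+a\psi_{\zeta,y}$, with $y$ ranging over their centers. The first and third bounds above give (8), because $t\ge ch$ whenever $u\ge\delta$. ∎

### A.2 Proof of Theorem 3.1

**Lower bound.** Suppose $r\le h^\nu\le1$ and $N(X_f(r),h)\ge k$. Then $kh^d\le1$, because $N(\mathcal X,h)\le h^{-d}$. For $u\ge r$, (6) gives
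$$N(X_f(u),t)\ge2^{-d}k\min\{1,(h/t)^d\}.$$
So every $g\in\mathcal G(k,h,r)$ satisfies $g\preceq f$, provided $C_0\ge(1+2^d)C_1$.

Fix $r\le1$. Lemma A.1 with $k=Z_f(r)$ and $h=r^{1/\nu}$ gives the lower bound $c\min\{Tr,Z_f(r)/r\}$. For the second summand in $\Psi_f$, take $k=\lceil C\Lambda\rceil$ and $h=\mathrm{rad}_f(r,k)/2$. Apply Lemma A.1 if $h^\nu\ge r$, and (7) otherwise.

**Upper bound.** Take dyadic cubes as cells, and let $\Pi$ be the polynomials of degree at most $\lfloor\nu\rfloor$ in each variable. Taylor's theorem gives $\epsilon_g(P)\le Ch^\nu$ for $g\in\mathcal H^\nu$ and cubes $P$ of side $h$. Choose $\mathcal Q_v$ to consist of cubes of side $\asymp v^{1/\nu}$, small enough to resolve every such $g$. Truncate the tree at the finest of these partitions.

A cube $P$ of positive weight is larger than the cubes of $\mathcal Q_v$, where $v=v_r(P)$. If it has side $h$, then
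$$h^\nu\ge cv,\qquad w_r(P)\le C\epsilon_g(P)\,h^dv^{-D-2}.\tag{10}$$

Run the policy of Theorem 5.1 with $k=\lfloor c\Lambda/\ell^6\rfloor$ on a mean $g\preceq f$. Let $k'=\lceil c'\Lambda/\ell^7\rceil$, with $c'$ sufficiently small. Since $\bar Z_g(r)\le CZ_f(6r\wedge1)$, we have $\min\{Tr,\bar Z_g(r)/r\}\le C\Psi_f(k')$.

Suppose $w_r^{(k)}>0$. Among the $k$ heaviest cubes, at least $ck/\ell$ share a side length $h$. Let $v$ be the largest value of $v_r(P)$ among these cubes. Put $u=4v\wedge1$ and $t=h\vee u^{1/\nu}$. By (10),
$$t\le Ch,\qquad w_r^{(k)}\le Ch^{d+\nu}u^{-D-2}.$$

All these cubes meet $X_g(u)$, and a ball of radius $t$ meets $O(1)$ of them. Therefore
$$N(X_f(u),t)\ge C_0^{-1}N(X_g(u),t)\ge ck/\ell>k',$$
where the last step uses (2). Thus $\mathrm{rad}_f(u,k')\ge h$. Since $r\le u$ and $k\le C\ell k'$, we obtain $\min\{Tr,kw_r^{(k)}\}\le C\ell\,\Psi_f(k')$. Substitution in (3) completes the proof. ∎

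### A.3 Proof of Corollary 3.2

**Upper bound.** Let $f\in\mathcal H^\nu_z$ and $u=(C_2/k)^{1/z}$. If $r\le u$, then $\mathrm{rad}_f(r,k)\le u^{1/\nu}$. If $r>u$, then $Z_f(r)\le k$, and (7) applies. Hence
$$\Psi_f(k)\le C\sup_r\min\big\{Tr,\ r^{-z-1}+k^{-(D+1-z)/z}r^{-D-2}\big\}.$$
Balance $Tr$ against each summand and apply Theorem 3.1.

**Lower bound.** Given $k$, put $h^\nu=k^{-1/z}$, so that $kh^d\le1$. Since $\min\{1,x^D\}\le x^z$, (8) gives $Z_g(u)\le2C_1u^{-z}$. Thus $\mathcal G(k,h,r)\subseteq\mathcal H^\nu_z$ when $C_2\ge2C_1$.

Lemma A.1 with $k=\lfloor T^{z/(z+2)}\rfloor$ and $r=h^\nu$ gives the first term. For the second, take $k=\lceil C\Lambda\rceil$ and $r=(kh^{d+\nu}/T)^{1/(D+3)}$. The condition $r\le h^\nu$ is equivalent to $k\le T^{z/(z+2)}$. When it fails, the second term is at most a constant times the first. ∎

## Appendix B: Proof of Theorem 3.3

Let $\Pi$ be the polynomials of degree at most $\lfloor\sigma\rfloor$ in each variable. Let $E(Q)$ be the $L^p(Q)$ distance from $f$ to $\Pi$. We use two standard facts.

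- Whitney's inequality gives $\sum_QE(Q)^p\le Ch^{\sigma p}$ for $f\in\mathcal B$, where the sum is over dyadic cubes of side $h$ (DeVore and Popov, 1988).
- For an integer $n>\sigma$, real interpolation gives $\|g\|_{B^\sigma_{p,q}}\le C\|g\|_{L^p}^{1-\sigma/n}\|g\|_{W^n_p}^{\sigma/n}$ (Bergh and Löfström, 1976, Chapter 6). So a sum of $m$ disjointly supported translates of $\chi(\cdot/t)$, with $t\le1$, has norm at most $Cm^{1/p}t^{-\nu}$.

**Upper bound.** Compare the best $L^p$ polynomials on a cube $Q$ of side $t$ and on one of its children. By equivalence of norms on $\Pi$, they differ by at most $Ct^{-d/p}E(Q)$ uniformly on the child.

Telescope along the cubes shrinking to a point, and use the continuity of $f$. For $P$ of side $h$, this gives
$$\epsilon_f(P)\le C\sum_{j\ge0}(2^{-j}h)^{-d/p}\max\{E(Q):Q\subseteq P\text{ of side }2^{-j}h\}.$$
Minkowski's inequality and the first fact yield
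$$\sum_{P\text{ of side }h}\epsilon_f(P)^p\le Ch^{\nu p}.\tag{11}$$

In particular $\epsilon_f(P)\le Ch^\nu$. So the cell system of Appendix A.2, with the present $\Pi$, resolves $f$, and (10) holds.

By (11), the number of cubes with $\epsilon_f(P)h^d>\tau$ is at most
$$\sum_{\text{dyadic }h}\min\big\{h^{-d},\ C(h^{\nu+d}/\tau)^p\big\}\le C\tau^{-d/(\sigma+d)}.$$
Indeed, the sum is geometric on both sides of $h=\tau^{1/(\sigma+d)}$. Taking $\tau=Ck^{-1-\sigma/d}$ and using (10) gives $kw_r^{(k)}\le Ck^{-\sigma/d}r^{-D-2}$. Also $\bar Z_f(r)\le Cr^{-D}$. Theorem 5.1 with $k=\lfloor c\Lambda/\ell^6\rfloor$ now gives the upper bound.

**Lower bound.** For $r\le1$, put $\zeta=r^{1/\nu}/4$ and $\delta=ar$, with $a$ a small constant. The bump $\delta\chi((\cdot-y)/\zeta)$ has norm at most $Ca$. Add it to the constant $1/2$ at each of $\asymp r^{-D}$ disjoint positions in turn. Lemma 4.2 with $r=T^{-1/(D+2)}$ gives the first term.

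For the second term, let $1/h=\lceil(257\Lambda)^{1/d}\rceil$. Divide $\mathcal X$ into cubes $P_0,\dots,P_m$ of side $h$, and choose $V_j,U_j,G_j$ as in Lemma A.1. Put $s=ah^\sigma$. For $r\le h^\sigma$, define
$$f_\xi(x)=\frac12+s\sum_{j=0}^mV_j\,\chi\Big(\frac{4(x-U_j)}h\Big),\qquad f_{\xi,j}(x)=f_\xi(x)+\delta\chi\Big(\frac{x-U_j}\zeta\Big).$$
The norm of $f_\xi-\frac12$ is at most $Csh^{-d/p-\nu}=Ca$, so all these means lie in $\mathcal B$. Moreover $\zeta\le h/4$ and $\delta\le s$.

Lemma 4.3 with $K=h^dr^{-D}$ gives the bound $c\min\{Tr,h^\sigma r^{-D-2}\}$. If $h^\sigma\ge T^{-1/(D+2)}$, the choice $r=(h^\sigma/T)^{1/(D+3)}$ is allowed and gives the second term. Otherwise that term is at most a constant times the first. ∎

## Appendix C: Proof of Theorem 3.4

### C.1 Upper bound

Let $k=\lfloor c\Lambda/\ell^6\rfloor$ and $k'=\lceil c'\Lambda/\ell^7\rceil$. Let $r_1\le1/2$ be the largest dyadic number with $\mathrm{Med}_{k'}(r_1)\ge Tr_1^3$. It exists because $\mathrm{Med}_{k'}(r)\ge r$. Then $\Psi_{\mathcal X}(k')\ge Tr_1$, so the claim is trivial if $r_1=1/2$.

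Otherwise put $r=2r_1$. We have $r|\mathcal N_r|\le\mathrm{Med}_{k'}(r)<Tr^3$, and so $|\mathcal N_r|\le T$ and $r\ge T^{-1/2}$. Restrict play to $\mathcal N_r$, at an extra cost of at most $Tr$.

Take an optimal center set $\mathcal C$ and assign each net point to a nearest center. Group the points by their center and by the dyadic $t$ with $t/2<r+\rho(x,\mathcal C)\le t$. There are $O(k'\ell)\le k/2$ groups when $c'$ is small.

Build a balanced binary tree over the groups, and continue it inside each group by a balanced binary tree down to singletons. Let $\Pi$ be the constants, and let every $\mathcal Q_v$ consist of the singletons. This cell system resolves every mean.

A cell $P$ inside a group with parameter $t$ has $w_v(P)\le t|P|v^{-2}$. These weights sum to at most $C\ell\,\mathrm{Med}_{k'}(r)v^{-2}$. Fewer than $k/2$ cells lie above the groups. For $v\ge r$, it follows that
$$\frac{\bar Z_f(v)}v+kw_v^{(k)}\le\frac{|\mathcal N_r|}r+\frac{C\ell\,\mathrm{Med}_{k'}(r)}{r^2}\le C\ell\,Tr.$$
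For $v<r$ we have $Tv\le Tr$. Theorem 5.1 gives regret at most $C\ell^6Tr\le2C\ell^6\Psi_{\mathcal X}(k')$. ∎

### C.2 Lower bound

Fix $r$ and put $N=|\mathcal N_r|$. Since the diameter is one, $N\ge2$. We show that $\mathfrak R_T:=\mathfrak R_T(\mathrm{Lip}(\mathcal X))$ is at least $c\ell^{-2}\min\{Tr,\mathrm{Med}_k(r)/r^2\}$ for $k=\lceil C\Lambda\ell^2\rceil$.

For $y\in\mathcal N_r$, let $\phi_y=\frac1{10}(r/2-\rho(\cdot,y))_+$. These bumps have height $\delta=r/20$ and are positive on disjoint balls. Lemma 4.2, applied to the means $\frac12+\phi_y$, gives
$$\mathfrak R_T\ge c\min\{Tr,N/r\}.\tag{12}$$
This suffices if $N>Tr^2$. Assume otherwise, so that $\log N$ and $\log(1/r)$ are $O(\ell)$. Put $m=256\Lambda$ and $m_1=4m+6$.

**Removing dense balls.** For each dyadic $t\in[r,1/2]$, start with $Y=\mathcal N_r$. While some closed radius-$t$ ball centered in $Y$ contains at least $|Y|/m_1$ points of $Y$, mark its center and delete those points. This takes at most $1+m_1\log N$ steps. Call the remaining set $Y_t$.

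Let $\mathcal C$ consist of all marked centers and one arbitrary net point. Then $|\mathcal C|\le k$. A net point farther than $t$ from $\mathcal C$ belongs to $Y_t$, so
$$\mathrm{Med}_k(r)\le2rN+2\sum_tt|Y_t|.$$
There are $O(\ell)$ values of $t$. By (12), it therefore suffices to prove, for each $t$,
$$\mathfrak R_T\ge c\min\{Tr,\ \theta|Y_t|/r^2\},\qquad\theta:=t/(1+\log_2N).\tag{13}$$
This follows from (12) if $\theta<r$ or $Y_t$ is empty. Otherwise put $K=|Y_t|/m_1$. Every radius-$t$ ball centered in $Y_t$ contains fewer than $K$ points of $Y_t$. In particular $K>1$.

**Growing separated clusters.** Choose a remaining point $x\in Y_t$. Let $i\ge0$ be least such that the closed ball of radius $(i+1)\theta$ around $x$ contains at most twice as many remaining points as the closed ball of radius $i\theta$. Then $i\le\log_2N$. Keep the remaining points of the smaller ball as a cluster, delete those of the larger ball, and repeat.

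The clusters are more than $\theta$ apart and together contain at least half of $Y_t$. Each has radius at most $t$, and so has fewer than $K$ points. Merge them greedily into groups with sizes in $[K,2K)$, leaving fewer than $K$ points unused. This yields at least
$$\frac{|Y_t|/2-K}{2K}=m+1$$
groups. Select $m+1$ of them and call them $\Gamma_0,\dots,\Gamma_m$.

**The hard family.** Set $V_0=1$. For $j\ge1$, let $U_j$ be uniform on $\Gamma_j$, and let $G_j$ be the open ball of radius $r/2$ around $U_j$. Let $P_j$ be the union of these balls over all points of $\Gamma_j$. The sets $P_j$ are disjoint, and $\mathbb P(x\in G_j)\le1/K$. Define
$$f_\xi(x)=\frac12-\frac1{10}\,\rho\Big(x,\bigcup_{j:V_j=1}\Gamma_j\Big).$$

If $V_j=0$, the gap on $P_j$ is at least $(\theta-r/2)/10\ge\theta/20\ge\delta$. If $V_j=1$, then $f_\xi+\phi_{U_j}$ is a one-Lipschitz $\delta$-alternative to $f_\xi$ on $G_j$. Lemma 4.3 with $s=\theta/20$ gives (13), since $mK\ge|Y_t|/5$. ∎
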